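# Lossless Gradual Release of the Dirichlet Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet mechanism privatizes a histogram $f(x)$ by drawing once from $\operatorname{Dirichlet}(rf(x)+\alpha)$. We ask whether a published draw can later be sharpened while paying only for the sharper draw. We show that it can. With the Rényi differentially private (RDP) calibration of Ponnoprat (2023) and a public total count, an explicit update couples all privacy levels so that any set of releases is a post-processing of its sharpest member. The levels may be chosen adaptively, and we bound the KL error at all of them simultaneously. We then determine exactly when one Dirichlet mechanism can simulate another, and what it takes to split one draw into several independent ones. If the total is hidden, no two distinct Dirichlet mechanisms are comparable. For Bayesian networks, lossless gradual release is possible at every sample size if and only if every connected component of the graph is complete.

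## 1 Introduction

A privacy budget is often chosen before anyone knows how accurate the answer must be. A curator may publish a conservative estimate and later be asked for a better one, or may serve several analysts who are trusted to different degrees. Independent runs of a mechanism then cost the sum of their budgets. For Laplace and Gaussian noise this is avoidable: the releases can be correlated so that together they reveal only as much as the most accurate one (Koufogiannis et al., 2016).

In this work, we consider the same problem for the Dirichlet mechanism, which Ponnoprat (2023) identified as the exponential mechanism for the KL divergence. The known constructions for additive noise do not apply, because the shape of Dirichlet noise depends on the data.

The obvious attempt fails badly. A Dirichlet vector is a normalized vector of gamma variables, so one could raise its parameter by $h\theta$ by adding independent $\operatorname{Gamma}(h\theta_i)$ variables. Here $\theta$ is the histogram plus pseudo-counts. This moves the published point toward a draw from $\operatorname{Dirichlet}(h\theta)$. As $h\to0$, that draw converges in law to a random vertex, equal to vertex $i$ with probability proportional to $\theta_i$. Each small update therefore points at the category of a random record or pseudo-record. Many small updates reveal the histogram, however modest the final level is.

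We instead update the gamma variables multiplicatively, and find that this loses nothing. We also find that the property is fragile: it disappears when the total is hidden or a conditional independence is imposed within a connected network.

### 1.1 Overview of our results

**§3 Privacy.** Algorithm 1 releases the Dirichlet mechanism at adaptively chosen levels. Its ex-post RDP cost is the single-draw guarantee at the highest level requested (Theorem 1). For a public total, parameters $(r',\alpha')$ can simulate $(r,\alpha)$ at every sample size exactly when $r\le r'$ and $\alpha/r\ge\alpha'/r'$. Parameters $(mr,A)$ can simulate $m$ independent draws exactly when $A\le m\alpha-(m-1)/2$ (Theorem 2).

**§4 Utility.** We bound the KL error at all levels simultaneously, at the cost of an iterated logarithm (Theorem 3).

**§5 Bayesian networks.** We characterize the graphs whose Dirichlet mechanism has lossless gradual release. On every other graph, no choice of a finite, fully supported base measure restores the property (Theorem 4).

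### 1.2 Notations

Let $d\ge2$, let $f$ map datasets to $\mathbb R^d_{\ge0}$, and put $N_f=\sum_if_i(x)$. The total is *public* if $N_f$ is the same for every $x$. We write $\Delta_2,\Delta_\infty$ for the $\ell^2$- and $\ell^\infty$-sensitivities of $f$. Scalars are added to vectors coordinatewise, gamma variables have unit scale, and $\psi=(\log\Gamma)'$.

For $r,\alpha>0$, the mechanism $\mathsf D_{r,\alpha}$ outputs a draw from $\operatorname{Dirichlet}(rf(x)+\alpha)$, and $\mathsf D_{r,\alpha}^{\otimes m}$ outputs $m$ independent draws. A *Laplace transform* is a function $n\mapsto\int e^{\langle n,z\rangle}\rho(dz)$ with $\rho$ a positive measure.

## 2 Background and related work

### 2.1 Privacy models

We write $M\preceq M'$ if a Markov kernel that does not depend on $x$ turns $M'(x)$ into $M(x)$ for every $x$. This is the order of Blackwell (1953). The kernel may depend on public quantities.

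**Definition 2.1** (Lossless release; Andersson et al., 2025). A family $(M_t)_{t>0}$ has *lossless multiple release* if requests for levels, arriving in any order, can be answered so that:

1. the answer at level $t$ has the law of $M_t(x)$;
2. for any finite set of levels, the conditional law of their answers given the highest one does not depend on $x$.

If only increasing requests are supported, the release is *gradual*.

Lossless gradual release is equivalent to $M_s\preceq M_t$ for all $s<t$. Necessity is immediate. Conversely, couple consecutive levels by the post-processing kernel and draw each answer conditionally on the previous one. Read backward, this Markov chain has data-independent transitions.

**Definition 2.2** (Ex-post RDP; Ghazi et al., 2025; Räisä et al., 2025). Let $\lambda>1$, and let $p_x$ be the density of an output $\omega$ that includes a privacy cost $\varepsilon(\omega)$. The mechanism is *ex-post RDP of order $\lambda$* if, for all neighboring $x,x'$,
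$$\mathbb E_{\omega\sim p_{x'}}\Big[e^{-(\lambda-1)\varepsilon(\omega)}\big(p_x(\omega)/p_{x'}(\omega)\big)^\lambda\Big]\le1.$$
For constant $\varepsilon$, this is $(\lambda,\varepsilon)$-RDP (Mironov, 2017).

### 2.2 Comparing exponential mechanisms

Fix a pseudo-count $a\ge0$. Our main family is $\mathsf D_{t,1+ta}$, whose density is proportional to $\exp\big(t\sum_i(f_i(x)+a)\log y_i\big)$. For $a\ge(\lambda-1)\Delta_\infty$, define
$$\varepsilon(t)=\tfrac12\lambda t^2\Delta_2^2\,\psi'\big(1+t(a-(\lambda-1)\Delta_\infty)\big).\tag{1}$$
The choice $a=4(\lambda-1)\Delta_\infty$ gives exactly the mechanism and guarantee in Algorithm 1 of Ponnoprat (2023).

We compare such families through their normalizing constants. The next lemma is a form of the classical convolution criterion for exponential experiments (Ehm and Müller, 1983). Appendix A proves the version we need.

**Lemma 1.** *For $n\in\Theta\subset\mathbb R^D$, consider probability measures on Euclidean spaces*
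$$P_n(dy')=\frac{e^{\langle n,U(y')\rangle}\mu'(dy')}{Z'(n)},\qquad Q_n(dy)=\frac{e^{\langle n,V(y)\rangle}\mu(dy)}{Z(n)},$$
*and put $c=Z'/Z$.*

*(a) If $\Theta$ is convex and $c$ is a Laplace transform on $\Theta$, then $Q\preceq P$.*

*(b) Suppose that $\Theta$ is countable and a kernel $K$ turns every $P_n$ into $Q_n$. Fix $n_0\in\Theta$, and draw $y'\sim P_{n_0}$ and $y\sim K(y',\cdot)$. Almost surely, for all $n\in\Theta$,*
$$\mathbb E\big[e^{\langle n-n_0,\,U(y')-V(y)\rangle}\,\big|\,y\big]=c(n)/c(n_0).$$
*In particular, $c$ is a Laplace transform on $\Theta$.*

### 2.3 Ratios of gamma functions

The integral representation of $\psi'$ gives, for $z\ge0$,
$$\frac{d^2}{dz^2}\log\Gamma(rz+\alpha)=\int_0^\infty e^{-uz}\,u\,k_{r,\alpha}(u)\,du,\qquad k_{r,\alpha}(u):=\frac{e^{-\alpha u/r}}{1-e^{-u/r}}.\tag{2}$$
Let $g(z)=\sum_j\pm\log\Gamma(r_jz+\alpha_j)$, and let $k=\sum_j\pm k_{r_j,\alpha_j}$ with the same signs. Integrating (2) twice yields
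$$g(z)=g(0)+g'(0)z+\int_0^\infty(e^{-uz}-1+uz)\,k(u)\,\frac{du}u.$$
By the Lévy–Khintchine formula,
$$k\ge0\quad\Longrightarrow\quad e^g\text{ is a Laplace transform on }[0,\infty).\tag{3}$$

We also need one explicit case. For $0<\sigma<1$ and $0<u<\pi$, let
$$b_\sigma(u)=\frac{\sin u}{\sin(\sigma u)^\sigma\,\sin((1-\sigma)u)^{1-\sigma}}.$$
Take a standard exponential $E$ and an independent uniform $U$ on $(0,\pi)$. Kanter (1975) showed that $S=(E^{1-\sigma}b_\sigma(U))^{-1/\sigma}$ is positive stable, with $\mathbb Ee^{-wS}=e^{-w^\sigma}$. Since $\mathbb ES^{-\sigma z}=\Gamma(1+z)/\Gamma(1+\sigma z)$, we have
$$\frac1\pi\int_0^\pi b_\sigma(u)^z\,du=\frac{\Gamma(1+z)}{\Gamma(1+\sigma z)\,\Gamma(1+(1-\sigma)z)},\qquad z\ge0.\tag{4}$$

### 2.4 Related work

Geumlek et al. (2017), Gohari et al. (2021) and Ponnoprat (2023) analyze the privacy of Dirichlet sampling at a fixed level. Ye et al. (2025) obtain optimal private KL rates with estimators based on Laplace noise.

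Gradual release is due to Koufogiannis et al. (2016). Ligett et al. (2017) and Whitehouse et al. (2022) use it for ex-post privacy with Laplace and Brownian noise, and Räisä et al. (2025) prove ex-post RDP for the latter. Pan (2024) treats randomized response. The closest work is Andersson et al. (2025), whose general theorem covers independent additive noise ordered by convolution, followed by an invertible map. We obtain the same lossless guarantee for a mechanism whose noise law depends on the data.

In statistics, Dharamshi et al. (2023) split gamma and beta variables of unknown shape into an integer number of independent pieces, using geometric means. Their pieces have unequal shapes. Gradual release requires arbitrary real ratios between levels, and Theorem 2(b) requires identically distributed pieces.

Our probabilistic ingredients are classical. The factorization behind Algorithm 1 is an exponential tilt of the self-decomposition of the Gumbel law (Shanbhag and Sreehari, 1977; Kanter, 1975). Criteria such as (3) appear in Karp and Prilepkina (2016). The obstruction in Theorem 4 uses the link between infinite divisibility and conditional positive definiteness (Berg et al., 1984). Theorem 3 uses dyadic stitching and reverse submartingales, as in Howard et al. (2021) and Manole and Ramdas (2023).

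## 3 Main privacy mechanism

### 3.1 The gradual Dirichlet mechanism

> **Algorithm 1** (Gradual Dirichlet mechanism)
>
> **Input:** a dataset $x$, a function $f$ and a pseudo-count $a\ge0$. Put $\theta=f(x)+a$.
>
> 1. At the first requested level $t$, draw independent $G_{i,t}\sim\operatorname{Gamma}(1+t\theta_i)$.
> 2. To move from level $s$ to $t>s$, put $\sigma=s/t$. For each $i$, independently draw $E_i\sim\operatorname{Gamma}(1+(t-s)\theta_i)$ and $U_i\in(0,\pi)$ with density proportional to $b_\sigma(u)^{t\theta_i}$. Set
> $$G_{i,t}=G_{i,s}^{\sigma}\,E_i^{1-\sigma}\,b_\sigma(U_i).$$
> 3. At each requested level $t$, output $y_t=G_t/\sum_iG_{i,t}$.

The law of $U_i$ is the Zolotarev distribution, for which Devroye (2009) gives an exact rejection sampler. Only the current vector $G_s$ has to be stored.

Appendix B shows that the updates are the transitions of a single Markov process $(G_t)$. A request below the current level is answered from the conditional law of this process given the values already generated. To avoid questions of path regularity, we take all requests from a fixed countable set, such as the positive rationals.

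### 3.2 Privacy guarantee

**Theorem 1.**

*(a) For every $t$, the coordinates $G_{i,t}$ are independent $\operatorname{Gamma}(1+t\theta_i)$ variables. Hence $y_t$ has the law of $\mathsf D_{t,1+ta}(x)$.*

*(b) The conditional law of $(G_s)_{s\le t}$ given $G_t$ does not depend on $x$. If the total is public, the same holds given $y_t$, so $(\mathsf D_{t,1+ta})_{t>0}$ has lossless multiple release.*

*(c) Let $\lambda>1$ and $a\ge(\lambda-1)\Delta_\infty$. Suppose that an analyst adaptively requests finitely many levels, in any order, and let $\tau$ be the highest. The transcript is ex-post RDP of order $\lambda$ with cost $\varepsilon(\tau)$ from (1). This holds whether or not the total is public, and even if the vectors $G_t$ are released.*

The proof is in Appendix B. For comparison, independent draws at budgets $\varepsilon/m,2\varepsilon/m,\dots,\varepsilon$ cost $(m+1)\varepsilon/2$ under RDP composition. Algorithm 1 has the same marginal laws and costs $\varepsilon$.

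### 3.3 Which Dirichlet mechanisms simulate which?

**Theorem 2.** *Let $f(x)$ be the histogram of $N$ records in $d\ge2$ categories.*

*(a) $\mathsf D_{r,\alpha}\preceq\mathsf D_{r',\alpha'}$ for every public $N$ if and only if*
$$r\le r'\qquad\text{and}\qquad\alpha/r\ge\alpha'/r'.$$

*(b) For $m\ge1$ and $A>0$,*
$$\begin{aligned}\mathsf D_{r,\alpha}^{\otimes m}\preceq\mathsf D_{mr,A}\text{ for every public }N&\iff A\le m\alpha-\tfrac{m-1}2,\\ \mathsf D_{mr,A}\preceq\mathsf D_{r,\alpha}^{\otimes m}\text{ for every public }N&\iff A\ge m\alpha.\end{aligned}$$

*(c) If $N$ is hidden, so that one kernel must serve all histograms in $\mathbb Z_{\ge0}^d$, then $\mathsf D_{r,\alpha}\preceq\mathsf D_{r',\alpha'}$ only when $(r,\alpha)=(r',\alpha')$.*

The proof is in Appendix C.

**Remark 1.** By (b), any privacy guarantee for $\mathsf D_{mr,\,m\alpha-(m-1)/2}$ that survives post-processing also covers $m$ draws of $\mathsf D_{r,\alpha}$, provided the second parameter is positive. The Jeffreys prior $\alpha=1/2$ is the fixed point of this rule. One draw from $\operatorname{Dirichlet}(mf(x)+\frac12)$ yields $m$ independent draws from the Jeffreys posterior, with no further access to the data.

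**Remark 2.** Part (c) is consistent with Theorem 1(c). With a hidden total, the earlier releases can be simulated from $y_t$ together with the noisy total $\sum_iG_{i,t}$. The bound (1) already pays for that number.

## 4 Utility

An analyst who stops after looking at the answers cannot rely on an error bound for a fixed level. The following bound holds for any stopping rule.

**Theorem 3.** *Let $N_f>0$, $t_0>0$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all levels $t\ge t_0$,*
$$D_{\mathrm{KL}}\Big(\frac{f(x)}{N_f}\,\Big\|\,y_t\Big)\le\frac{2da}{N_f}+\frac{16}{tN_f}\Big(d+\log\frac{2(j+1)(j+2)}{\delta}\Big),\qquad j=\Big\lfloor\log_2\frac t{t_0}\Big\rfloor.$$

The proof is in Appendix D. Writing $\alpha=1+ta$, a total count of order
$$\frac{d\alpha+\log(1/\delta)+\log(j+2)}{t\eta}$$
suffices for error $\eta$ at level $t$. For small $\eta$, the fixed-level bound of Ponnoprat (2023, Theorem 2) requires order $d\alpha/(t\eta)+\log(1/\delta)/(t\eta^2)$. Thus Theorem 3 also replaces the $\eta^{-2}$ in that bound by $\eta^{-1}$.

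## 5 Bayesian networks and discussions

Consider a directed acyclic graph whose node $v$ takes $d_v\ge2$ values and has parent set $Pa(v)$. The number of records $N$ is public. Let $n^v_{jc}$ count the records with value $j$ at $v$ and configuration $c$ on $Pa(v)$.

Let $\nu$ be a finite measure on the strictly positive conditional probability tables $\vartheta$. The exponential mechanism $M_t^\nu$ draws from the law proportional to
$$\exp\Big(t\sum_{v,j,c}(n^v_{jc}+a)\log\vartheta^v_{jc}\Big)\,\nu(d\vartheta).$$
Write $M_t$ when $\nu$ is Lebesgue measure. Then $M_t$ applies $\mathsf D_{t,1+ta}$ independently to every row of every table, as in Ponnoprat (2023, §5.2). The grand total is public but the row totals are hidden, so Theorem 2 does not decide this case.

**Theorem 4.** *If every connected component of the graph is complete, then:*

*(a) $(M_t)_{t>0}$ has lossless gradual release for every $N$.*

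*If some component contains two nonadjacent nodes, then:*

*(b) For every $s>0$ and all sufficiently large $N$, we have $M_s\not\preceq M_t$ for all $t>s$ sufficiently close to $s$.*

*(c) For all sufficiently large $N$, there is no finite $\nu$ of full support for which $(M_t^\nu)_{t>0}$ has lossless gradual release.*

The proof is in Appendix E. Call $Pa(v)\cup\{v\}$ the *family* of $v$. In the criterion (3), each family contributes a positive kernel and each nonempty parent set contributes a negative one. The proof shows that different node sets cannot compensate for each other. Every nonempty parent set must therefore be matched with its own family, which forces complete components.

The negative case includes the naïve Bayes graph with at least two features and all three networks in Ponnoprat's experiments.

The obstruction concerns simulation from the last published tables, and there is a simple remedy. Run Algorithm 1 on the concatenation of all counts and normalize each row separately. With $K$ nodes and replacement of one record, we may take $\Delta_2^2=2K$ and $\Delta_\infty=1$. Theorem 1(c) then charges the same as RDP composition over the $K$ tables for a single release at the highest level. If the gamma row sums are published with the tables, the release is lossless by Theorem 1(b).

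## 6 Conclusion

A draw from the Dirichlet mechanism can be refined any number of times, adaptively, at the RDP cost of the final draw. With a public total, the final draw contains all the information in the earlier ones. Theorems 2 and 4 give the exact limits of this property for Dirichlet parameters and for network structures. Our guarantees assume exact sampling; we have not studied finite-precision implementations.

## References

- J. D. Andersson, L. Retschmeier, B. Nelson and R. Pagh (2025). Private lossless multiple release. arXiv:2505.22449.
- C. Berg, J. P. R. Christensen and P. Ressel (1984). *Harmonic Analysis on Semigroups*. Springer.
- D. Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- L. Devroye (2009). Random variate generation for exponentially and polynomially tilted stable distributions. *ACM TOMACS* 19.
- A. Dharamshi, A. Neufeld, K. Motwani, L. L. Gao, D. Witten and J. Bien (2023). Generalized data thinning using sufficient statistics. arXiv:2303.12931.
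- W. Ehm and D. W. Müller (1983). Factorizing the information contained in an experiment, conditionally on the observed value of a statistic. *Z. Wahrsch. Verw. Gebiete* 65.
- J. Geumlek, S. Song and K. Chaudhuri (2017). Rényi differential privacy mechanisms for posterior sampling. *NeurIPS*.
- B. Ghazi et al. (2025). Private hyperparameter tuning with ex-post guarantee. Preprint.
- P. Gohari et al. (2021). Differential privacy on the unit simplex via the Dirichlet mechanism. *IEEE Trans. Inf. Forensics Secur.* 16.
- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
- M. Kanter (1975). Stable densities under change of scale and total variation inequalities. *Ann. Probab.* 3.
- D. Karp and E. Prilepkina (2016). Completely monotonic gamma ratio and infinitely divisible H-function of Fox. *Comput. Methods Funct. Theory* 16.
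- F. Koufogiannis, S. Han and G. J. Pappas (2016). Gradual release of sensitive data under differential privacy. *J. Privacy Confidentiality* 7.
- K. Ligett, S. Neel, A. Roth, B. Waggoner and Z. S. Wu (2017). Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. *NeurIPS*.
- T. Manole and A. Ramdas (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inf. Theory* 69.
- I. Mironov (2017). Rényi differential privacy. *IEEE CSF*.
- M. Pan (2024). Randomized response with gradual release of privacy budget. Preprint.
- D. Ponnoprat (2023). Dirichlet mechanism for differentially private KL divergence minimization. *TMLR*; arXiv:2110.01984.
- O. Räisä, A. Koskela and A. Honkela (2025). Accuracy-first Rényi differential privacy and post-processing immunity. arXiv:2509.22213.
- D. N. Shanbhag and M. Sreehari (1977). On certain self-decomposable distributions. *Z. Wahrsch. Verw. Gebiete* 38.
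- J. Whitehouse, A. Ramdas, Z. S. Wu and R. Rogers (2022). Brownian noise reduction: Maximizing privacy subject to accuracy constraints. *NeurIPS*.
- J. Ye, V. Feldman and K. Talwar (2025). Instance-optimality for private KL distribution estimation. arXiv:2505.23620.

## A Proof of Lemma 1

**(a)** Translate $\Theta$ so that it contains $0$, absorbing the resulting tilts into $\mu,\mu'$ and the measure $\rho$ representing $c$. Project $U,V$ and $\rho$ onto the span of $\Theta$. We may then assume that $\Theta$ has nonempty interior. Uniqueness of Laplace transforms gives $U_*\mu'=(V_*\mu)*\rho$, where $U_*$ and $V_*$ denote image measures.

Draw $y\sim Q_n$ and, independently, $X\sim e^{\langle n,z\rangle}\rho(dz)/c(n)$. Then $V(y)+X$ has the law of $U(y')$ under $P_n$. The density of $(y,X)$ with respect to $\mu\otimes\rho$ is $e^{\langle n,V(y)+X\rangle}/Z'(n)$. Hence the conditional law of $y$ given $V(y)+X$ does not depend on $n$. Evaluating this law at $U(y')$ gives the kernel.

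**(b)** For every event $B$, we compute $Q_n(B)$ in two ways:
$$\frac{Z'(n_0)}{Z'(n)}\,\mathbb E\big[e^{\langle n-n_0,U(y')\rangle}\mathbf 1_B(y)\big]=\frac{Z(n_0)}{Z(n)}\,\mathbb E\big[e^{\langle n-n_0,V(y)\rangle}\mathbf 1_B(y)\big].$$
This gives the conditional identity for each $n$, and hence for countably many $n$ at once. Fix one $y$ for which it holds. The conditional law of $U(y')-V(y)$, multiplied by $c(n_0)e^{-\langle n_0,z\rangle}$, represents $c$. ∎

## B Proof of Theorem 1

**(a)** Consider one coordinate, with parameter $\theta\ge0$, and put $Y_t=t\log G_t$ and $Y_0=0$. The update adds the independent increment
$$X_{s,t}=(t-s)\log E+t\log b_{s/t}(U).$$
By (4), for $w\ge0$,
$$\mathbb E_\theta e^{wX_{s,t}}=\frac{\Gamma(1+t(\theta+w))\,\Gamma(1+s\theta)}{\Gamma(1+s(\theta+w))\,\Gamma(1+t\theta)}.\tag{5}$$
With $s=0$, the same formula describes the first step. These transforms determine the laws, and they telescope over consecutive intervals. Kolmogorov's theorem therefore gives one process $(Y_t)$ with these independent increments, and $G_t\sim\operatorname{Gamma}(1+t\theta)$ for every $t$.

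**(b)** By (5), the law of $X_{s,t}$ under $\theta$ has density $e^{\theta X_{s,t}}\Gamma(1+s\theta)/\Gamma(1+t\theta)$ with respect to its law under $0$. Let $\mathbb P_\theta$ be the law of all $d$ coordinates and let $\mathcal F_t$ be generated by $(G_s)_{s\le t}$. Multiplying over increments and coordinates gives
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}\bigg|_{\mathcal F_t}=\prod_i\frac{G_{i,t}^{t\theta_i}}{\Gamma(1+t\theta_i)},\tag{6}$$
first for finitely many levels and then on $\mathcal F_t$ by a monotone class argument. Thus $G_t$ is sufficient for $\mathcal F_t$.

If $\theta$ and $\theta'$ have equal totals, then $\prod_iG_{i,t}^{t(\theta_i-\theta_i')}=\prod_iy_{i,t}^{t(\theta_i-\theta_i')}$. Their likelihood ratio is then a function of $y_t$, so $y_t$ is sufficient.

**(c)** Let $\theta,\theta'$ come from neighboring $x,x'$, and let $\Lambda_t=d\mathbb P_\theta/d\mathbb P_{\theta'}$ on $\mathcal F_t$. Add the analyst's independent coins to every $\mathcal F_t$.

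The event $\{\tau=t\}$, that the analyst halts with highest request $t$, belongs to $\mathcal F_t$. On this event the transcript is $\mathcal F_t$-measurable. When the gamma vectors are released, the transcript also determines $\Lambda_t$, by (6). Its likelihood ratio is therefore $\Lambda_\tau$.

Put $\theta''=\theta+(\lambda-1)(\theta-\theta')$. All coordinates of $\theta,\theta',\theta''$ are at least $a-(\lambda-1)\Delta_\infty\ge0$. With $L(z)=\log\Gamma(1+tz)$, equation (6) gives, on $\mathcal F_t$,
$$\Lambda_t^\lambda\,d\mathbb P_{\theta'}=e^{J(t)}\,d\mathbb P_{\theta''},\qquad J(t)=\sum_i\big[L(\theta_i'')+(\lambda-1)L(\theta_i')-\lambda L(\theta_i)\big].$$
We bound $J$ by the Taylor argument of Ponnoprat (2023). Expanding at $\theta_i$, the first-order terms cancel. Since $\psi'$ is decreasing,
$$J(t)\le\tfrac12\lambda(\lambda-1)t^2\|\theta-\theta'\|_2^2\,\psi'\big(1+t(a-(\lambda-1)\Delta_\infty)\big)\le(\lambda-1)\varepsilon(t).$$
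Summing over the countably many levels,
$$\mathbb E_{\theta'}\big[e^{-(\lambda-1)\varepsilon(\tau)}\Lambda_\tau^\lambda\big]\le\sum_t\mathbb P_{\theta''}(\tau=t)\le1.$$
If only normalized vectors are released, the likelihood ratio is a conditional expectation of $\Lambda_\tau$. The transcript still determines $\tau$, so conditional Jensen's inequality gives the same bound. ∎

## C Proof of Theorem 2

In (a) and (b), the ratio in Lemma 1 has the form $c(n)=C_N\prod_ie^{g(n_i)}$ on $\{n\in\mathbb R^d_{\ge0}:\sum_in_i=N\}$. Here $g$ has a term $+\log\Gamma(rz+\alpha)$ for each available draw with parameters $(r,\alpha)$, and a corresponding negative term for each draw to be simulated.

**Sufficiency in (a) and (b).** By (3) and Lemma 1(a), it suffices to compare kernels. The conditions in (a) directly give $k_{r',\alpha'}\ge k_{r,\alpha}$.

Put $v=u/r$. If $A\le m\alpha-(m-1)/2$, convexity of $\sinh$ on $[0,\infty)$ gives
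$$k_{mr,A}(u)\ge\frac{e^{-(\alpha-1/2)v}}{2\sinh(v/(2m))}\ge\frac{m\,e^{-(\alpha-1/2)v}}{2\sinh(v/2)}=m\,k_{r,\alpha}(u).$$
If $A\ge m\alpha$, then $1-e^{-v}\le m(1-e^{-v/m})$ gives $k_{mr,A}\le m\,k_{r,\alpha}$.

**Necessity in (a) and (b).** Take $N=1$ and two distinct histograms. For $\lambda>1$, the Dirichlet integral shows that the order-$\lambda$ Rényi divergence between the outputs of $\mathsf D_{r,\alpha}^{\otimes m}$ is finite exactly when $\lambda-1<\alpha/r$. Post-processing preserves finiteness. This forces $\alpha/r\ge\alpha'/r'$ in (a), and $A\ge m\alpha$ in the second statement of (b).

For the other conditions, Lemma 1(b) shows that $c$ is log-convex along the histograms $(\ell,N-\ell,0,\dots,0)$. Since $g''(z)\to0$ as $z\to\infty$, letting $N\to\infty$ yields
$$g(\ell+1)-2g(\ell)+g(\ell-1)\ge0\qquad\text{for every integer }\ell\ge1.$$
So $g''$ cannot be eventually negative. The expansion of $\psi'$ gives
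$$\frac{d^2}{dz^2}\log\Gamma(rz+\alpha)=\frac rz+\frac{1/2-\alpha}{z^2}+O(z^{-3}).$$
In (a), the first term forces $r'\ge r$. In the first statement of (b), the first terms cancel, and the second terms force $\frac12-A\ge m(\frac12-\alpha)$.

**(c)** Apply Lemma 1(b) with $\Theta=\mathbb Z_{\ge0}^d$ and $n_0=0$, and put $W_i=(y_i')^{r'}/y_i^r$. All mixed moments of $W$ given $y$ are constant in $y$. Given $y$, the vector $W$ is bounded, so these moments determine its law. Hence $W$ is independent of $y$.

Since $\sum_iy_i'=1$, Fubini's theorem shows that almost every value $w$ of $W$ satisfies
$$\sum_iw_i^{1/r'}y_i^{r/r'}=1$$
for almost every $y$. By continuity, this holds on the whole simplex. The vertices give $w_i=1$, and the center then gives $r=r'$. Thus $y=y'$ almost surely, and so $\alpha=\alpha'$. ∎

## D Proof of the utility bound

Let $\kappa(b,\xi)=\xi-b-b\log(\xi/b)$, with $\kappa(0,\xi)=\xi$. Write $\kappa^+=\kappa\mathbf 1_{\xi>b}$ and $\kappa^-=\kappa\mathbf 1_{\xi<b}$. Put $f_i=f_i(x)$, $\xi_{i,t}=G_{i,t}/t$ and $\mu_{i,t}=\theta_i+1/t$. Then
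$$N_fD_{\mathrm{KL}}(f/N_f\,\|\,y_t)=\sum_i\kappa(f_i,\xi_{i,t})-\kappa\Big(N_f,\sum_i\xi_{i,t}\Big)\le\sum_i\kappa(f_i,\xi_{i,t}).\tag{7}$$
For $G\sim\operatorname{Gamma}(m)$ with real $m\ge1$, direct integration and Stirling's bounds give
$$\mathbb Ee^{\kappa(m,G)/2}=\Big(\frac{2m}e\Big)^{m/2}\frac{\Gamma(m/2)}{\Gamma(m)}\le\sqrt2\,e^{1/(6m)}<2.\tag{8}$$
Fix a block of levels $[S,T]$ with $T=2S$, adding its endpoints to the set of levels if necessary. Let $\zeta>0$ and $B=d\log2+\zeta$.

**Upper deviations.** Let $s<t$. By the Markov property and Theorem 1(b), $\mathbb E[\xi_{i,s}\mid G_u,\,u\ge t]$ is a function of $G_{i,t}$ that does not depend on $\theta_i$. Its mean is $\theta_i+1/s$ for all $\theta_i\ge0$. By completeness of the gamma shape family, it equals $\xi_{i,t}+1/s-1/t$, which is at least $\xi_{i,t}$.

The function $\xi\mapsto\exp\big(\frac S2\sum_i\kappa^+(\mu_{i,S},\xi_i)\big)$ is convex and coordinatewise nondecreasing. Evaluated at $\xi_t$, it is therefore a submartingale as $t$ decreases. Its mean at $S$ is at most $2^d$ by (8). By Doob's inequality, with probability at least $1-e^{-\zeta}$,
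$$\sum_i\kappa^+(\mu_{i,S},\xi_{i,t})\le2B/S\qquad\text{throughout the block}.$$

For $0\le f\le b$ with $b>0$, we claim that $\kappa^+(f,\xi)\le2\kappa^+(b,\xi)+2(b-f)$. If $\xi\le b$, the left side is at most $b-f$. If $\xi>b$, use
$$\kappa(f,\xi)=\kappa(f,b)+\kappa(b,\xi)+(b-f)\log(\xi/b),$$
together with $\kappa(f,b)\le b-f$ and $\log(\xi/b)\le1+\kappa(b,\xi)/b$. Taking $b=\mu_{i,S}$, we obtain
$$\sum_i\kappa^+(f_i,\xi_{i,t})\le4B/S+2d(a+1/S).\tag{9}$$

**Lower deviations.** The process $R_{i,t}=t(\log G_{i,t}-\psi(1+t\theta_i))$ has centered independent increments, so it is a martingale. The function $\chi(z)=(e^z-1-z)\mathbf 1_{z<0}$ is convex and nonincreasing, and $\chi(2z)\le4\chi(z)$. Since $\psi(1+z)>\log z$, we have $\log(\xi_{i,t}/\theta_i)\ge R_{i,t}/t$ when $\theta_i>0$. Thus, on the block,
$$\kappa^-(f_i,\xi_{i,t})\le\kappa^-(\theta_i,\xi_{i,t})\le\theta_i\,\chi(R_{i,t}/t)\le4\mu_{i,T}\,\chi(R_{i,t}/T).$$
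This also holds trivially when $\theta_i=0$.

Since $\psi(m)<\log m$, we have $T\mu_{i,T}\chi(R_{i,T}/T)\le\kappa(T\mu_{i,T},G_{i,T})$. By (8), the submartingale $\exp\big(\frac T2\sum_i\mu_{i,T}\chi(R_{i,t}/T)\big)$ has mean at most $2^d$ at $T$. Doob's inequality gives, with probability at least $1-e^{-\zeta}$,
$$\sum_i\kappa^-(f_i,\xi_{i,t})\le8B/T=4B/S\qquad\text{throughout the block}.\tag{10}$$

**Combining the blocks.** By (9), (10) and $1/S\le2/t$, the right side of (7) is at most
$$2da+\frac{4d+16B}t\le2da+\frac{16(d+\zeta)}t.$$
Take $S=2^jt_0$ and $\zeta=\log(2(j+1)(j+2)/\delta)$. The failure probabilities $2e^{-\zeta}$ sum to $\delta$ over $j\ge0$. ∎

## E Proof of Theorem 4

Let $n$ be the full contingency table, and let $Z_t(n)$ be the normalizing constant. For a nonempty node set $S$ and a configuration $c$ on $S$, the *cylinder* $(S,c)$ is the set of cells that agree with $c$ on $S$. Let $n_{S,c}$ be its count. Because every $d_v\ge2$, distinct pairs give distinct cylinders. Define
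$$e_S=\mathbf 1\{S\text{ is a family}\}-\#\{v:Pa(v)=S\}.$$

We claim that $e_S\ge0$ for all nonempty $S$ exactly when every component is complete. By acyclicity, distinct nodes have distinct families. If all $e_S\ge0$, every non-root $v$ has a predecessor whose family is $Pa(v)$, and no two nodes share a predecessor. The nodes then split into chains $v_1,v_2,\dots$ with $Pa(v_j)=\{v_1,\dots,v_{j-1}\}$, and these are complete components. The converse follows by ordering each complete component topologically.

For Lebesgue $\nu$, we have
$$Z_t(n)=\prod_{v,c}\frac{\prod_j\Gamma(tn^v_{jc}+1+ta)}{\Gamma\big(t\sum_jn^v_{jc}+d_v(1+ta)\big)}.\tag{11}$$
The denominators at root nodes depend on $n$ only through $N$.

### Case 1: every component is complete

Group the factors of (11) by cylinder. Each group is one numerator, possibly divided by one denominator. Put $q=e^{-u/t}$ and $\beta=e^{-au}\le1$. The kernel of a group, in the sense of (2), is either $k_{t,1+ta}=\beta q/(1-q)$ or
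$$k_{t,1+ta}-k_{t,d_v(1+ta)}=\frac{1-\beta q}{1-q}\sum_{j=1}^{d_v-1}(\beta q)^j.$$
Both increase with $q$, and hence with $t$. By (3), for $s<t$ the ratio $Z_t/Z_s$ is a product of Laplace transforms in the linear forms $n_{S,c}$. It is therefore a Laplace transform on the nonnegative real tables of total $N$. Lemma 1(a) proves (a).

### Case 2: some $e_S$ is negative

**Step 1: a necessary condition.** Fix a cell $z_0$. For a nonnegative integer table $m$ on the other cells, let $n(m)$ be obtained by placing the remaining records in $z_0$. Take finitely many such tables $m_i$ and real numbers $\gamma_i$ with $\sum_i\gamma_i=0$. For large $N$, define
$$\mathcal Q_N(F)=\sum_{i,j}\gamma_i\gamma_j\,F\big(n(m_i+m_j)\big).$$
This vanishes for affine $F$. It is nonnegative when $F$ is a Laplace transform, since it is then the integral of a square against a positive measure. By Lemma 1(b),
$$M_s^\nu\preceq M_t^\nu\quad\Longrightarrow\quad\mathcal Q_N(Z_t/Z_s)\ge0.\tag{12}$$

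For (b), let $F=\partial_t\log Z_t|_{t=s}$. Then $Z_t/Z_s=1+(t-s)F+o(t-s)$. So $\mathcal Q_N(F)<0$ contradicts (12) for all $t>s$ close to $s$.

For (c), let
$$F(n)=\sup_\vartheta\sum_{v,j,c}(n^v_{jc}+a)\log\vartheta^v_{jc},$$
which does not depend on $\nu$. Since $\nu$ is finite and has full support, $t^{-1}\log Z_t\to F$. Convexity of $\log Z_t$ in $t$ then gives $Z_{s+h}/Z_s\to e^{hF}$ as $s\to\infty$. Gradual release would imply $\mathcal Q_N(e^{hF})\ge0$ for every $h>0$, and hence $\mathcal Q_N(F)\ge0$.

In both cases, it remains to choose $m_i,\gamma_i$ with $\lim_{N\to\infty}\mathcal Q_N(F)<0$.

**Step 2: the form of $F$.** Up to a term depending only on $N$,
$$F(n)=\sum_{S,c}F_S(n_{S,c}),\qquad F_S=\mathbf 1\{S\text{ is a family}\}\,\Phi_1-\sum_{v:Pa(v)=S}\Phi_{d_v}.$$
In (b), $\Phi_j(z)=\partial_t\log\Gamma(tz+j(1+ta))|_{t=s}$. In (c), $\Phi_j(z)=(z+ja)\log(z+ja)$. For $z>0$ we have $\Phi_j''(z)=\int_0^\infty e^{-uz}\omega_j(u)\,du$, where, using (2) in the first case,
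$$\omega_j(u)=e^{-jau}(u/s)^2\sum_{\ell\ge j}\ell e^{-\ell u/s}\quad\text{in (b)},\qquad\omega_j(u)=e^{-jau}\quad\text{in (c)}.$$
In both cases $0\le\omega_j\le1$ and $\omega_j(0+)=1$. Hence $F_S''(z)=\int_0^\infty e^{-uz}w_S(u)\,du$ for a bounded continuous function $w_S$ with $w_S(0+)=e_S$. Integrating twice and using continuity at $0$, we get, up to an affine function of $z\ge0$,
$$F_S(z)=\int_0^\infty\big(e^{-uz}-1+z(1-e^{-u})\big)\,w_S(u)\,\frac{du}{u^2}.\tag{13}$$

**Step 3: isolating one cylinder.** A cylinder containing $z_0$ has count $N-O(1)$ in all the tables $n(m_i+m_j)$. Since $F_S''(z)=O(1/z)$ and affine terms cancel, its contribution to $\mathcal Q_N(F)$ tends to zero.

For the remaining cylinders, introduce the polynomial $P(\xi)=\sum_i\gamma_i\xi^{m_i}$, with one variable for each cell other than $z_0$. Every polynomial vanishing at $\mathbf 1=(1,\dots,1)$ arises in this way. Let $\xi^{S,c}(u)$ have coordinates $e^{-u}$ on the cylinder $(S,c)$ and $1$ elsewhere. By (13),
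$$\lim_{N\to\infty}\mathcal Q_N(F)=\sum_{(S,c)\not\ni z_0}\int_0^\infty P\big(\xi^{S,c}(u)\big)^2\,w_S(u)\,\frac{du}{u^2}.\tag{14}$$
The curves $\xi^{S,c}$ are line segments whose closures meet only at $\mathbf 1$.

Choose $S$ with $e_S<0$, a cylinder $(S,c)$ avoiding $z_0$, and a cell $z_1$ in that cylinder. There is a compact interval $I\subset(0,\infty)$ of positive length on which $w_S<0$. Let $g$ be a nonzero continuous function on the union of the closed segments, supported in $\xi^{S,c}(I)$.

With $(1-\xi_{z_1})g$ in place of $P$, the right side of (14) is strictly negative. By the Stone–Weierstrass theorem, polynomials $P_0$ approximate $g$ uniformly on this union. On every segment, $(1-\xi_{z_1})^2\le\min(u^2,1)$, which is integrable against $du/u^2$. Since all the weights are bounded, (14) remains strictly negative for $P=(1-\xi_{z_1})P_0$ when the approximation is close enough. This proves (b) and (c). ∎
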